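# Randomized Sketching Removes the Maratos Effect in Line-Search Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inexact sequential quadratic programming (SQP) for equality-constrained optimization, with Newton systems solved by iterative Gaussian sketching. Stepsizes come from monotone backtracking on the nonsmooth $\ell_1$ merit function. Such a line search can reject the unit step arbitrarily close to a solution, which is the Maratos effect. We prove that the error of the randomized solver is enough to remove it. Near a regular minimizer, the unit step is almost surely accepted at all but finitely many iterations. This holds whenever the solver tolerance is the $p$-th power of the KKT residual with $1\le p<4$, and the convergence is Q-quadratic if $p\ge2$. No second-order correction, nonmonotone rule or smooth merit function is used. Inexactness is essential: we give a polynomial problem and an open set of starting points from which exact SQP rejects every third unit step forever.

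## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t. } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, have locally Lipschitz second derivatives. Line-search SQP applies Newton's method to the optimality conditions of (1.1). It usually measures progress by the merit function

$$\phi(x)=f(x)+\pi\|c(x)\|_1 . \tag{1.2}$$

Maratos [11] observed that a full Newton step can increase $\phi$ at points arbitrarily close to a solution. The line search then shortens the step, and the fast rate of Newton's method is no longer guaranteed.

The known remedies change the algorithm. They include second-order corrections [6, 12], watchdog and nonmonotone rules [4, 13], and differentiable merit functions [14]. More recently, Berahas, Bollapragada and Shi [1] kept the function (1.2) and obtained eventual unit steps by adding curvature terms to the decrease condition.

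The same choice arises for inexact methods. Byrd, Curtis and Nocedal [2] proved global convergence of inexact SQP with a nonsmooth merit function. Hong, Na and Kolar [8] solved the Newton system by iterative randomized sketching [7]. Citing the Maratos effect, they replaced (1.2) by a differentiable exact augmented Lagrangian, and they proved local linear convergence. Hong, Na, Mahoney and Kolar [9] strengthened this to superlinear convergence. Both analyses assume third derivatives, and both line searches evaluate gradients and Jacobians at every trial point. The combination of sketching with (1.2) appears in [8] only as a numerical baseline.

We ask whether this combination suffers from the Maratos effect at all. With Gaussian sketches, asymptotically it does not. We prove three results.

1. From every starting point near a regular minimizer, only finitely many unit steps are rejected, almost surely. The tolerance may be tight enough for Q-quadratic convergence. For tolerance exponents $p\le2$, the time of the last rejection has an exponential tail, uniformly in the starting point.
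2. With standard safeguards, this gives a globally convergent method that is almost surely Q-quadratic at regular minimizers. It uses the unmodified Armijo condition on (1.2).
3. The conclusion fails for exact solves, even on an open set of starting points.

To our knowledge, these are the first results giving eventual unit steps at general regular minimizers for the monotone $\ell_1$ line search along uncorrected Newton directions.

The starting observation is classical: constraint curvature obstructs the step only at nearly feasible points (see, e.g., [3]). Here these are the points with $\|c(x)\|\lesssim\|x-x^\star\|^2$. A Newton step from distance $E$ ends at distance $O(E^2)$, where this region has width $O(E^4)$. A random error of larger order is unlikely to hit it.

Two difficulties remain. The solver is stopped by a test on its own residual, which biases the law of its error. Moreover, a monotone line search restricts how an iterate inside the region can leave it. We handle the first with an anti-concentration bound for the stopped solver. For the second, we show that the limiting set of trapped states is totally disconnected. Comparing nearby trajectories to show that a trapping set is thin is an idea used by Jin et al. [10] for saddle points.

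## 2. Method

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\vee,\wedge$ for maximum and minimum. Let $z=(x,\lambda)\in\mathbb R^N$ with $N=n+m$, and let $\mathcal L(z)=f(x)+\lambda^Tc(x)$. Denote the constraint Jacobian by $G$, and set $H=\nabla_x^2\mathcal L$ and $F=\nabla\mathcal L=(\nabla f+G^T\lambda,\;c)$. We omit the iteration index when describing a single iteration.

The Newton system at $z$ is

$$\Gamma\Delta z=-F,\qquad \Gamma=\begin{pmatrix}B&G^T\\G&0\end{pmatrix}, \tag{2.1}$$

where $B$ is $H$ or a symmetric modification of it. An inexact step $\tilde\Delta z=(d,\tilde\Delta\lambda)$ has residual

$$r=(r^x,r^c)=\Gamma\tilde\Delta z+F,\qquad\text{so that}\quad r^c=c+Gd. \tag{2.2}$$

As in [7, 8], the inner loop starts from $\tilde\Delta z=0$ and repeats

$$\tilde\Delta z\leftarrow\tilde\Delta z-\Gamma S\,(S^T\Gamma^2S)^{-1}S^Tr \tag{2.3}$$

with a fresh sketch $S\in\mathbb R^{N\times\ell}$. The directional derivative of $\phi$ along $d$ is at most

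$$D=\nabla f^Td-\pi\big(\|c\|_1-\|r^c\|_1\big). \tag{2.4}$$

**Step Acceptance Condition.** Fix $\delta,\sigma\in(0,1)$ and $p\ge1$. A step is acceptable if

$$\|r\|\le\delta\,\big(\|F\|\wedge\|F\|^p\big) \tag{2.5}$$

and

$$-D\ge\tfrac12\,(d^TBd\vee0)+\sigma\pi\big(\|c\|_1\vee(\|r^c\|_1-\|c\|_1)\big). \tag{2.6}$$

Inequality (2.5) is the usual inexact Newton test [5], and (2.6) is a model reduction condition of the kind introduced in [2].

Fix $\beta\in(0,1/2)$ and $\rho\in(0,1)$. The stepsize $\alpha$ is the largest element of $\{1,\rho,\rho^2,\dots\}$ with

$$\phi(x+\alpha d)\le\phi(x)+\beta\alpha D. \tag{2.7}$$

The next iterate is $z+\alpha\tilde\Delta z$.

We call this scheme the **local iteration** when $B=H$, the parameter $\pi$ is fixed, and the inner loop stops at the first acceptable step. Algorithm 1 in Appendix C adds the safeguards needed far from a solution. It modifies the Hessian as in [8] and keeps $\pi$ above the multipliers. Following [2], it also leaves the inner loop when (2.5) holds together with

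$$\|r\|_1\le\tfrac{1-\sigma}{2}\|c\|_1, \tag{2.8}$$

and then raises $\pi$ until (2.6) holds.

## 3. Convergence Analysis

The local analysis uses two assumptions.

**Assumption 1** *The point $z^\star=(x^\star,\lambda^\star)$ satisfies $F(z^\star)=0$. The matrix $G^\star=G(x^\star)$ has full row rank, and $H^\star=H(z^\star)$ is positive definite on the null space of $G^\star$.*

**Assumption 2** *The sketches are independent $N\times\ell$ matrices with independent standard Gaussian entries, and $1\le\ell<N$.*

The case $\ell=1$ is the Gaussian vector sketch used in [8]. The excluded case $\ell=N$ solves (2.1) exactly.

Lemmas 4–6 give deterministic estimates and identify a constant $M$ and the region

$$\mathcal M=\{x:\|c(x)\|\le M\|x-x^\star\|^2\}.$$

Lemmas 7 and 8 describe the law of the stopped solver. Lemma 9 shows that a full step rarely lands in $\mathcal M$ and is rarely rejected outside $\mathcal M$. Lemmas 10–13 show that shortened steps cannot keep the iterates in $\mathcal M$ forever. The lemmas are stated in Appendix A.

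**Theorem 1 (Unit stepsize)** *Suppose Assumptions 1 and 2 hold, $1\le p<4$, and $(1-\sigma)\pi>\|\lambda^\star\|_\infty$. There are a neighborhood $U$ of $z^\star$ and a constant $C$ with the following property. From every $z_0\in U$ with $x_0\ne x^\star$, the local iteration is almost surely well defined and converges to $z^\star$. Moreover, $K=\inf\{k:\alpha_i=1\text{ for all }i\ge k\}$ satisfies the following.*

*(a) Almost surely $K<\infty$, and for all $k\ge K$,*

$$\|F(z_{k+1})\|\le\delta\|F(z_k)\|^p+C\|F(z_k)\|^2. \tag{3.1}$$

*In particular, $z_k\to z^\star$ Q-quadratically if $p\ge2$.*

*(b) If $p\le2$, then $\mathbb P(K>k)\le C\exp(-k/C)$ for all $k$.*

*(c) If $x_0\notin\mathcal M$, then $\mathbb P(K>0)\le C\|z_0-z^\star\|^\gamma$, where $\gamma=(1\wedge(4-p))/2$.*

For arbitrary starting points we add a standard assumption, also made in [9].

**Assumption 3** *The iterates $z_k$ of Algorithm 1 stay in a compact set on which $G$ has full row rank.*

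**Theorem 2 (Global convergence with a fast local rate)** *Suppose Assumptions 2 and 3 hold and $1\le p<4$. Almost surely, Algorithm 1 either stops at a stationary point or generates an infinite sequence with the following properties.*

*(a) The parameter $\pi$ changes finitely often, and $\|F(z_k)\|\to0$.*

*(b) Suppose a limit point $z^\star$ satisfies Assumption 1, with $v^TH^\star v>\xi_B\|v\|^2$ for all nonzero $v\in\ker G^\star$. Here $\xi_B$ is the Hessian modification threshold of Algorithm 1. Then $z_k\to z^\star$, and $\alpha_k=1$ and (3.1) hold for all large $k$.*

Part (a) follows the argument of [2] and is included for completeness. The new content is part (b). All proofs are in Appendix B.

These results are asymptotic. The constants depend on the dimension and on the conditioning of the problem, and we do not estimate them. Unlike [8, 9], we need exact Hessians near the solution, and we do not cover discrete sketches such as randomized Kaczmarz.

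## 4. An Example with Exact Solves

We now show that Theorem 1 depends on the solver error. With $x=(u,v,y,w)$, consider

$$\min\ \tfrac12u^2-u\big(w^2+\tfrac13y^4\big)\qquad\text{s.t.}\quad v-u^2=0,\quad w-y^2=0,\quad y-w^5+\tfrac49y^{10}=0. \tag{4.1}$$

At $z^\star=0$, the null space of $G^\star$ is the $u$-axis and $H^\star=\operatorname{diag}(1,0,0,0)$. Hence Assumption 1 holds.

**Theorem 3 (Persistent Maratos effect)** *Apply the local iteration to (4.1) with $\pi=1$, $\rho=1/2$ and $\beta\in(0,1/4)$. Suppose that either (2.1) is solved exactly, or $p\ge51$ and arbitrary acceptable steps are used. There is an open set $\Omega\subset\mathbb R^7$, with $z^\star$ in its closure, such that every $z_0\in\Omega$ gives $z_k\to z^\star$ and*

$$(\alpha_0,\alpha_1,\alpha_2,\dots)=\big(\tfrac12,1,1,\tfrac12,1,1,\dots\big).$$

*Each rejected unit step increases $\phi$. Moreover $\|z_{3k+1}-z^\star\|/\|z_{3k}-z^\star\|\to1/2$, so the convergence is not Q-superlinear.*

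Take $p=2$ and start in $\Omega$ close to the solution. With Gaussian sketches of at most six columns, the convergence is almost surely Q-quadratic. With seven columns, the solves are exact and every third unit step is rejected.

We have not optimized the exponent 51, and the range $4\le p<51$ remains open. An example of similar spirit, for a different phenomenon in stabilized SQP, is given in [15].

## Appendix A. Lemmas

We consider the local iteration under the hypotheses of Theorem 1. Lemmas 4–6 use neither Assumption 2 nor the bound $p<4$.

The matrix $\Gamma(z^\star)$ is invertible. Hence, on a small closed ball around $z^\star$, both $\Gamma$ and $\Gamma^{-1}$ are bounded and $\|F(z)\|$ is comparable to $\|z-z^\star\|$. Let $U$ be the set of points of this ball with $\|F\|<\epsilon_0$. We decrease $\epsilon_0$ finitely many times.

The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on the problem and the input parameters. They may change from line to line, and they remain valid when $\epsilon_0$ decreases.

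For $z\in U$, define

$$\xi=x-x^\star,\quad a=\|\xi\|,\quad E=\|z-z^\star\|,\quad \psi=\|c(x)\|+a^2,\quad t=E^p\wedge\psi,\quad \hat z=z-\Gamma^{-1}F.$$

We may assume $E\le1$ and $\|F\|\le1$ on $U$. A step with residual $r$ has error $e=\Gamma^{-1}r$, and $z+\tilde\Delta z=\hat z+e$. We also set

$$V(s)=\pi\|s\|_1-s^T\lambda^\star\ge0\qquad(s\in\mathbb R^m).$$

**Lemma 4 (Newton point)** *For $z,z'\in U$, we have $\|\hat z-z^\star\|\le CaE$ and $\|\hat z-\hat z'\|\le C(E+E')\|z-z'\|$. In particular, every step satisfies $d=-\xi+O(aE+\|r\|)$.*

**Lemma 5 (Acceptable residuals)** *There is $\kappa>0$ such that the following hold for $z\in U$.*

*(a) Every step with $\|r\|\le\kappa t$ is acceptable.*

*(b) Every acceptable step satisfies $\|d\|^2+\|c\|+\|r^c\|\le-CD$ and $\|r^c\|\le Ct$.*

**Lemma 6 (Line search)** *There are $\alpha_{\min},\varrho\in(0,1)$ and $M>0$ such that every acceptable step at $z\in U$ has the following properties.*

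*(a) The stepsize is at least $\alpha_{\min}$. The next iterate $z_+$ lies in $U$, and $\|F(z_+)\|\le\varrho\|F(z)\|$.*

*(b) If $\alpha<1$ and $x\notin\mathcal M$, then $\|r^c\|\le M\|r\|^2$.*

Thus all stepsizes lie in the finite set $\mathcal A=\{\rho^i:i\ge0,\ \rho^i\ge\alpha_{\min}\}$.

**Lemma 7 (One sketching step)** *Let $z\in U$, and let $e'$ be the error after one update (2.3) from an error $e\ne0$. Then $e'$ lies on the sphere $\Sigma_e$ with diameter $[0,e]$, so $\|e'\|\le\|e\|$. Moreover:*

*(a) For every unit vector $w$, every $b\in\mathbb R$ and every $\eta\ge0$, we have $\mathbb P(|w^Te'-b|\le\eta)\le C\sqrt{\eta/\|e\|}$.*

*(b) There is a nondecreasing function $g_0>0$, independent of $z$ and $e$, such that $\mathbb P(\|e'-e^\circ\|\le\eta\|e\|)\ge g_0(\eta)$ for all $e^\circ\in\Sigma_e$ and $\eta>0$.*

**Lemma 8 (Stopped solver)** *Let $z\in U$ with $x\ne x^\star$. Let $e_0,e_1,\dots$ be the errors of the inner loop, and let $J$ be the index of the first acceptable step. Then $1\le J<\infty$ almost surely, and:*

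*(a) For every unit vector $w$, every $b\in\mathbb R$ and all $\eta,L\ge0$,*

$$\mathbb P\big(|w^Te_J-b|\le\eta+L\|e_J\|^2\big)\le C\big(\sqrt{\eta/t}+\sqrt{LE}\big).$$

*(b) There is a constant $R_0$ such that, with probability at least $1/2$, some $j<J$ has $\|e_j\|\le R_0t$.*

*(c) There is a nondecreasing function $g>0$, independent of $z$, such that $g(\eta)\ge1-C\eta^{-1/2}$ and $\mathbb P(\|\Gamma e_J\|\le\eta t)\ge g(\eta)$ for all $\eta>0$.*

**Lemma 9 (Rare event)** *Let $z\in U$ with $x\ne x^\star$. Let $\mathcal R$ be the event that the accepted step has $\|r^c\|\le M\|r\|^2$ or $x+d\in\mathcal M$. Then $\mathbb P(\mathcal R)\le CE^\gamma$. The next primal iterate almost surely differs from $x^\star$.*

The next lemma concerns a limiting model of the iteration inside $\mathcal M$. In it, $s$ stands for $c(x)/a^2$. The quantities $h>0$ and $q\in\mathbb R^m$ stand for the curvatures of the Lagrangian and of the constraints along $\xi$. The limit of the left side minus the right side of (2.7), divided by $a^2$, will be

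$$A(\alpha,s)=V\big((1-\alpha)s+\alpha^2q\big)-V(s)-h\alpha\big(1-\tfrac\alpha2\big)+\beta\alpha\big(h+V(s)\big).$$

A *trapped orbit* is a sequence $(s_i,\alpha_i)_{i\ge0}$ with $\|s_i\|\le2M$ and $\alpha_i\in\mathcal A\setminus\{1\}$ such that

$$s_{i+1}=\frac{(1-\alpha_i)s_i+\alpha_i^2q}{(1-\alpha_i)^2},\qquad A(\alpha,s_i)\ge0\ \text{ for all }\alpha\in\mathcal A\text{ with }\alpha>\alpha_i. \tag{A.1}$$

Let $\mathcal K$ be the set of initial points $s_0$ of trapped orbits.

**Lemma 10 (Trapped orbits)** *Fix $h>0$ and $q\in\mathbb R^m$. In a trapped orbit, $s_0$ determines $\alpha_0$. Every connected subset of $\mathcal K$ has at most one point.*

A *damped run of length $T$* is a sequence $z_0,\dots,z_T$ in $U$ with the following properties:

- It is generated by arbitrary acceptable steps, with residuals $r_k$, and by the line search (2.7).
- We have $x_0\ne x^\star$, and $x_k\in\mathcal M$ for all $k\le T$.
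- We have $\alpha_k<1$ for all $k<T$.

Put $\Pi_k=\prod_{i<k}(1-\alpha_i)$. For $\epsilon\in(0,1)$, the run is *$\epsilon$-quiet* if

$$E_0\le\epsilon^4,\qquad \|r_0\|\le2\epsilon t_0,\qquad \|r_k\|\le\epsilon^4t_0\Pi_k^{3/2}\quad(1\le k<T). \tag{A.2}$$

Constants $C$ do not depend on $\epsilon$ or $T$ in Lemmas 11 and 12.

**Lemma 11 (Quiet runs)** *(a) In an $\epsilon$-quiet damped run, for all $k\le T$,*

$$\|\xi_k/\Pi_k-\xi_0\|\le CE_0a_0,\qquad E_k\le CE_0\Pi_k,\qquad t_k\le Ct_0\Pi_k^2.$$

*(b) Suppose two $\epsilon$-quiet damped runs start at the same $z_0$ and share $\alpha_0,\dots,\alpha_{k-1}$, where $k\ge1$. Then*

$$c(x_k)-c(x_k')=\Pi_k\,\frac{\alpha_0}{1-\alpha_0}\,\Big[(r_0-r_0')^c+O(\epsilon^4t_0)\Big].$$

Define $T_\epsilon(z_0)=\lceil\epsilon^{-1}(1+\log_+(a_0^2/t_0))\rceil$, where $\log_+=\log\vee\,0$.

**Lemma 12 (An escaping residual)** *The following holds for all sufficiently small $\epsilon$. Let $z_0\in U$ with $x_0\in\mathcal M\setminus\{x^\star\}$. Let $\mathcal C$ be a compact connected subset of $\{r:\|r\|\le\epsilon t_0\}$ such that $\{r^c:r\in\mathcal C\}$ has diameter at least $\epsilon^3t_0$. Then there is $r^\circ\in\mathcal C$ such that no $\epsilon$-quiet damped run of length $T_\epsilon(z_0)$ from $z_0$ has $\|r_0-r^\circ\|\le\epsilon^4t_0$.*

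**Lemma 13 (Probability of escape)** *There are $\epsilon,p_0>0$ such that the following holds once $U$ is small enough. From every $z_0\in U$ with $x_0\in\mathcal M\setminus\{x^\star\}$, the first $T_\epsilon(z_0)$ iterations fail to form a damped run with probability at least $p_0$.*

## Appendix B. Proofs of Lemmas and Theorems

### B.1. Proof of Lemma 4

By (2.1),

$$\Gamma(\hat z-z^\star)=\big(H\xi-\nabla_x\mathcal L(x,\lambda^\star),\ G\xi-c\big).$$

We have $H=H^\star+O(E)$, $\nabla_x\mathcal L(x,\lambda^\star)=H^\star\xi+O(a^2)$ and $G\xi-c=O(a^2)$. This gives the first bound. The second follows from the Lipschitz continuity of $\Gamma=\nabla F$ and the identity

$$\hat z-\hat z'=\Gamma^{-1}\big[\Gamma(z-z')-F+F'\big]+(\Gamma'^{-1}-\Gamma^{-1})F'.$$

The last claim follows from $z+\tilde\Delta z=\hat z+\Gamma^{-1}r$. ∎

### B.2. Proof of Lemma 5

Since $Gd=r^c-c$,

$$\phi(x)=\mathcal L(x,\lambda^\star)+V(c),\qquad D=\nabla_x\mathcal L(x,\lambda^\star)^Td+V(r^c)-V(c). \tag{B.1}$$

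By Assumption 1 and continuity, there is $\nu>0$ such that

$$v^THv\ge2\nu\|v\|^2-C\|Gv\|^2\qquad\text{for all }v\in\mathbb R^n,\ z\in U. \tag{B.2}$$

(a) Let $\|r\|\le\kappa t$ with $\kappa\le1$. Since $t\le E^p$, condition (2.5) holds for small $\kappa$.

Put $h_\xi=\xi^TH^\star\xi$. Lemma 4 gives $d=-\xi+O(aE+\psi)$, and $a^2\le\psi\le Ca$. Hence both $-\nabla_x\mathcal L(x,\lambda^\star)^Td$ and $d^THd$ equal $h_\xi+O(E\psi)$. By (B.1), the left side of (2.6) minus its right side is at least

$$\big(h_\xi\wedge\tfrac12h_\xi\big)+\big((1-\sigma)\pi-\|\lambda^\star\|_\infty\big)\|c\|_1-C(E+\kappa)\psi.$$

Since $\|G^\star\xi\|\le C\psi$, inequality (B.2) at $z^\star$ bounds the first term below by $\nu a^2-CE\psi$. The expression is therefore nonnegative when $\kappa$ and $U$ are small.

(b) Condition (2.6) gives $(d^THd\vee0)+\|c\|+\|r^c\|\le-CD$. Also, $\|Gd\|\le\|c\|+\|r^c\|$ is bounded, so $\|Gd\|^2\le C(\|c\|+\|r^c\|)$. Together with (B.2), this proves the first inequality.

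By (B.1) and $V\ge0$, we have $-D\le Ca\|d\|+C\|c\|$. Combining this with the first inequality and Young's inequality gives $\|r^c\|\le C\psi$. Finally, (2.5) gives $\|r^c\|\le CE^p$. ∎

### B.3. Proof of Lemma 6

For $\alpha\in[0,1]$, we have $c+\alpha Gd=(1-\alpha)c+\alpha r^c$. Taylor's theorem then gives

$$\phi(x+\alpha d)\le\phi(x)+\alpha D+C\alpha^2\|d\|^2.$$

So (2.7) holds whenever $C\alpha\|d\|^2\le-(1-\beta)D$. By Lemma 5(b), this is true for all $\alpha$ below a positive constant, which gives $\alpha_{\min}$.

Since $\|\tilde\Delta z\|\le C\|F\|$,

$$\|F(z_+)\|\le(1-\alpha)\|F\|+\alpha\|r\|+C\|F\|^2. \tag{B.3}$$

For small $U$, this proves (a) with $\varrho=1-\alpha_{\min}(1-\delta)/2$.

If the unit step is rejected, then $-D\le C\|d\|^2$. Lemmas 4 and 5(b) then give

$$\|c\|+\|r^c\|\le M(a^2+\|r\|^2)$$

for a constant $M$. We use this $M$ to define $\mathcal M$, and (b) follows. ∎

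### B.4. Proof of Lemma 7

By (2.3), $e'=(I-P)e$, where $P$ is the orthogonal projector onto the range of $\Gamma S$. Thus $e'\perp e-e'$, that is, $e'\in\Sigma_e$.

The range of $S$ is uniformly distributed on the Grassmannian. The matrix $\Gamma$ acts on this compact manifold as a diffeomorphism whose Jacobian depends continuously on $\Gamma$. Also, $\Gamma$ stays in a compact set of invertible matrices. Hence the range of $\Gamma S$ has a density between $1/C$ and $C$ with respect to the uniform law. It therefore suffices to treat a uniformly distributed $P$ and a unit vector $e$.

In that case $\|e'\|^2$ has the $\mathrm{Beta}((N-\ell)/2,\ell/2)$ law. By invariance under the orthogonal maps that fix $e$,

$$e'=\sin\vartheta\,(\sin\vartheta\;e+\cos\vartheta\;\omega), \tag{B.4}$$

where $\omega$ is uniform on the unit sphere of $e^\perp$. The acute angle $\vartheta$ is independent of $\omega$, with density proportional to $\sin^{N-\ell-1}\vartheta\,\cos^{\ell-1}\vartheta$.

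This density is positive in the interior of its range, so the law of $e'$ has full support in $\Sigma_e$. Compactness and rotation invariance give (b).

For (a), write $w=w_1e+w_2e_\perp$ with a unit vector $e_\perp\perp e$, and put $\omega_1=e_\perp^T\omega$. Then

$$w^Te'=\tfrac12\big(w_1-w_1\cos2\vartheta+w_2\omega_1\sin2\vartheta\big).$$

Given $\omega$, this is a sinusoid in $\vartheta$ with amplitude at least $|\omega_1|/2$. It lies in a given interval of length $2\eta$ on a set of angles of measure at most $C\sqrt{\eta/|\omega_1|}$. The density of $\vartheta$ is bounded because $1\le\ell<N$. Finally, $\mathbb E|\omega_1|^{-1/2}<\infty$, since $\omega_1$ has a bounded density near zero. ∎

### B.5. Proof of Lemma 8

The zero step violates (2.5), so $J\ge1$. By Lemma 5(a) and the monotonicity of $\|e_j\|$,

$$t/C\le\|e_j\|\le\|e_0\|\le CE\qquad(j<J). \tag{B.5}$$

Apply Lemma 7(b) with $e^\circ=0$. Each update at least halves the error with conditional probability at least $g_0(1/2)$. Since $t>0$, this gives $J<\infty$ almost surely.

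It also shows that, for every $R>0$, the expected number of indices $j$ with $R/2<\|e_j\|\le R$ is at most $1/g_0(1/2)$. Summing over dyadic ranges gives

$$\mathbb E\sum_{j<J}\|e_j\|^{1/2}\le CE^{1/2},\qquad \mathbb E\sum_{j<J}\|e_j\|^{-1/2}\,\mathbf 1\{\|e_j\|\ge R\}\le CR^{-1/2}. \tag{B.6}$$

(a) On the event in question, the index $j=J-1$ satisfies $|w^Te_{j+1}-b|\le\eta+L\|e_j\|^2$. The event $\{j<J\}$ is determined by $e_0,\dots,e_j$. A union bound over $j$ and Lemma 7(a) bound the probability by

$$C\,\mathbb E\sum_{j<J}\Big(\sqrt{\eta/\|e_j\|}+\sqrt{L\|e_j\|}\Big).$$

Now apply (B.5) and (B.6).

(b) Let $c_1$ be the first constraint, and put

$$w=(\nabla c_1(x),0)/\|\nabla c_1(x)\|. \tag{B.7}$$

The first entry of $r^c$ equals $\|\nabla c_1(x)\|\,w^Te$, and $\|\nabla c_1\|$ is bounded away from zero near $x^\star$. Lemma 5(b) therefore gives $|w^Te_J|\le Ct$. Repeat the union bound of (a) over the indices $j<J$ with $\|e_j\|>Rt$. By (B.6),

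$$\mathbb P(\|e_{J-1}\|>Rt)\le CR^{-1/2}. \tag{B.8}$$

Choose $R_0$ so that the right side is at most $1/2$.

(c) Since $\|e_J\|\le\|e_{J-1}\|$, inequality (B.8) gives the lower bound $1-C\eta^{-1/2}$.

For a bound that is positive for every $\eta$, let $J_0$ be the first index with $\|e_{J_0}\|\le R_0t$. By (b), $\mathbb P(J_0<J)\ge1/2$. On this event, the next residual has norm at most $(\eta\wedge\kappa)t$ with conditional probability at least $g_0((\eta\wedge\kappa)/C)$. That step is acceptable by Lemma 5(a). Let $g$ be the larger of the two lower bounds. ∎

### B.6. Proof of Lemma 9

If $\|r^c\|\le M\|r\|^2$, then $|w^Te_J|\le C\|e_J\|^2$ with $w$ as in (B.7). By Lemma 8(a), this has probability at most $C\sqrt E$.

Next, write $x+d=\hat x+e^x$, where $\hat x$ and $e^x$ are the primal parts of $\hat z$ and $e_J$. By Lemma 4,

$$\|x+d-x^\star\|^2\le C(a^2E^2+\|e_J\|^2).$$

If $x+d\in\mathcal M$, expanding $c_1$ at $\hat x$ gives

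$$\big|c_1(\hat x)+\nabla c_1(\hat x)^Te^x\big|\le Ca^2E^2+C\|e_J\|^2.$$

The point $\hat x$ does not depend on the sketches. By Lemma 8(a), this event has probability at most $C(\sqrt{a^2E^2/t}+\sqrt E)$. Since $a\le E$ and $a^2\le\psi$,

$$a^2E^2/t\le E^{4-p}+E^2.$$

This proves the bound on $\mathbb P(\mathcal R)$.

For each $\alpha\in\mathcal A$, the equality $x+\alpha d=x^\star$ prescribes the first coordinate of $e_J$. This has probability zero by Lemma 8(a) with $\eta=L=0$. ∎

### B.7. Proof of Lemma 10

Solving (A.1) backwards gives

$$s_i=(1-\alpha_i)s_{i+1}-\frac{\alpha_i^2}{1-\alpha_i}\,q.$$

Iterate this relation, using the boundedness of the orbit and $\alpha_i\ge\alpha_{\min}$. We obtain $s_i=-u_iq$, where

$$u_i=\sum_{j\ge i}\frac{\alpha_j^2}{1-\alpha_j}\prod_{l=i}^{j-1}(1-\alpha_l)\ \ge\ (1-\alpha_i)u_{i+1}\ \ge\ 0.$$

Since $V$ is nonnegative and positively homogeneous,

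$$V\big((1-\alpha_i)s_i+\alpha_i^2q\big)=(1-\alpha_i)^2u_{i+1}V(-q)\le(1-\alpha_i)V(s_i).$$

Consequently,

$$A(\alpha_i,s_i)\le-\alpha_i(1-\beta)V(s_i)-\alpha_ih\big(1-\tfrac{\alpha_i}2-\beta\big)<0.$$

By (A.1), $\alpha_0$ is thus the largest $\alpha\in\mathcal A$ with $A(\alpha,s_0)<0$. This proves the first claim.

Let $\mathcal K_\alpha$ be the set of initial points of trapped orbits with $\alpha_0=\alpha$. These finitely many sets are disjoint by the first claim. They are compact by a diagonal argument, because the conditions defining a trapped orbit are closed.

A connected subset of $\mathcal K$ therefore lies in a single $\mathcal K_\alpha$. The affine map in (A.1) sends it to a connected subset of $\mathcal K$ and multiplies its diameter by $1/(1-\alpha)\ge1/(1-\alpha_{\min})$. This can be repeated indefinitely, and $\mathcal K$ is bounded. Hence the diameter is zero. ∎

### B.8. Proof of Lemma 11

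In a damped run, $1-\rho\le1-\alpha_k\le1-\alpha_{\min}$, and

$$\frac{z_{k+1}-z^\star}{\Pi_{k+1}}=\frac{z_k-z^\star}{\Pi_k}+\frac{\alpha_k}{\Pi_{k+1}}\big(\hat z_k-z^\star+\Gamma_k^{-1}r_k\big). \tag{B.9}$$

For $x\in\mathcal M$ we have $a^2\le\psi\le(M+1)a^2$. Since $a\le E\le1$, it follows that

$$E^{p\vee2}\wedge a^2\le t\le C\,(E^{p\vee2}\wedge a^2). \tag{B.10}$$

(a) By Lemma 4, the last term of (B.9) has norm at most $C(E_ka_k+\|r_k\|)/\Pi_k$. Lemma 6(a) gives $\sum_kE_k\le CE_0$. By (A.2), $\sum_k\|r_k\|/\Pi_k\le Ct_0\le Ca_0^2$.

The discrete Gronwall inequality, applied to the primal part of (B.9), gives $a_k/\Pi_k\le Ca_0$. The norms of the increments in (B.9) therefore sum to at most $CE_0a_0$. This proves the first two bounds. The third follows from them and (B.10).

(b) Put $\zeta_i=(z_i-z_i')/\Pi_i$. Then

$$\zeta_1=\frac{\alpha_0}{1-\alpha_0}\Gamma_0^{-1}(r_0-r_0')=O(t_0).$$

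For $1\le i<k$, equation (B.9), Lemma 4 and part (a) give

$$\|\zeta_{i+1}-\zeta_i\|\le CE_0\Pi_i\|\zeta_i\|+C\epsilon^4t_0\Pi_i^{1/2}.$$

Gronwall's inequality and $E_0\le\epsilon^4$ yield $\zeta_k=\zeta_1+O(\epsilon^4t_0)$. To conclude, use

$$c(x_k)-c(x_k')=\big(G(x_0)+O(E_0)\big)(x_k-x_k')$$

and the identity $(G(x_0),0)\,\Gamma_0^{-1}r=r^c$. ∎

### B.9. Proof of Lemma 12

Suppose the claim fails along a sequence $\epsilon\to0$. For each such $\epsilon$, take $z_0$ and $\mathcal C$ for which it fails. For every $r^\circ\in\mathcal C$, choose an $\epsilon$-quiet damped run of length $T=T_\epsilon(z_0)$ with $\|r_0-r^\circ\|\le\epsilon^4t_0$.

In each run, put $s_j=c(x_j)/(a_0\Pi_j)^2$. By Lemma 11(a), $\|s_j\|\le2M$ for small $\epsilon$.

*Step 1: the first index at which the stepsizes differ.* Let $k\le T$ be the largest index such that all chosen runs share $\alpha_0,\dots,\alpha_{k-1}$. Let $\mathcal S$ be the set of their values $s_k$.

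If $k=0$, then $\mathcal S$ is a single point, and we put $W=0$. If $k\ge1$, put

$$W=\frac{\alpha_0}{1-\alpha_0}\cdot\frac{\operatorname{diam}\{r^c:r\in\mathcal C\}}{a_0^2\,\Pi_k}.$$

By Lemma 11(b), $\mathcal S$ is within Hausdorff distance $C\epsilon W$ of a scaled translate of $\{r^c:r\in\mathcal C\}$. That set is compact and connected, with diameter $W$. Since $\mathcal S$ has diameter at most $4M$, we get $W\le C$ for small $\epsilon$. Therefore

$$\Pi_k\ge\frac{\epsilon^3t_0}{Ca_0^2}. \tag{B.11}$$

This also holds for $k=0$, by (B.10).

As $\Pi_k\le(1-\alpha_{\min})^k$, we obtain $k\le C(\log(1/\epsilon)+\log_+(a_0^2/t_0))$. Thus $T-k\to\infty$. In particular $k<T$, so two of the chosen runs have different stepsizes $\alpha_k$.

*Step 2: limits of runs are trapped orbits.* Pass to a subsequence along which $\xi_0/a_0\to v$ and $W\to W_\infty$. Since $c(x_0)=O(a_0^2)$, we have $G^\star v=0$. Put

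$$h=v^TH^\star v>0,\qquad q=\tfrac12\nabla^2c(x^\star)[v,v].$$

Select one of the chosen runs for each $\epsilon$, in any way. Fix $i\ge0$, and write $j=k+i$ and $\bar a=a_0\Pi_j$.

We claim that $\|r_j\|/\bar a^2\to0$. For $j=0$, the ratio is at most $C\epsilon$. For $j\ge1$, (A.2) and (B.11) bound it by

$$\frac{\epsilon^4t_0}{a_0^2\,\Pi_j}\le C\epsilon(1-\rho)^{-i}.$$

Lemmas 4 and 11(a) now give $\xi_j/\bar a\to v$ and $d_j/\bar a\to-v$. By Taylor's theorem and (B.1), uniformly in $\alpha\in[0,1]$,

$$\begin{aligned}
c(x_j+\alpha d_j)/\bar a^2&=(1-\alpha)s_j+\alpha^2q+o(1),\\
\big(\mathcal L(x_j+\alpha d_j,\lambda^\star)-f(x^\star)\big)/\bar a^2&=\tfrac12(1-\alpha)^2h+o(1),\\
D_j/\bar a^2&=-h-V(s_j)+o(1).
\end{aligned}$$

Hence

$$\big(\phi(x_j+\alpha d_j)-\phi(x_j)-\beta\alpha D_j\big)/\bar a^2=A(\alpha,s_j)+o(1).$$

The left side is positive for every $\alpha\in\mathcal A$ with $\alpha>\alpha_j$, because that stepsize was rejected. By a diagonal argument, $(s_{k+i},\alpha_{k+i})_{i\ge0}$ converges termwise to a trapped orbit along a further subsequence. The pair $(h,q)$ does not depend on the selection of runs.

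*Step 3: contradiction.* Suppose $W_\infty=0$. For each $\epsilon$, select two runs with different $\alpha_k$. Along a common subsequence, they converge to trapped orbits with the same initial point and different first stepsizes. This contradicts Lemma 10.

Suppose $W_\infty>0$. The compact connected sets of Step 1 are uniformly bounded. Along a subsequence, they converge in Hausdorff distance to a compact connected set of diameter $W_\infty$. Each point of this limit is a limit of points of $\mathcal S$, so it belongs to $\mathcal K$ by Step 2. This again contradicts Lemma 10. ∎

### B.10. Proof of Lemma 13

Fix $\epsilon\le\kappa/2$ small enough for Lemma 12 and for the estimate below. Shrink $U$ so that $E\le\epsilon^4$ on $U$.

*The first iteration.* Let $J_0$ be the first inner index with $\|e_{J_0}\|\le R_0t_0$. By Lemma 8(b), $J_0<J$ with probability at least $1/2$. Condition on this event and on $e=e_{J_0}$. By (B.5), $t_0/C\le\|e\|\le R_0t_0$.

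Let $w$ be as in (B.7). Choose a unit vector $\omega\perp e$ such that $w\in\operatorname{span}(e,\omega)$ and $(w^Te)(w^T\omega)\ge0$. Consider the arc of $\Sigma_e$ given by

$$e(\vartheta)=\sin\vartheta\,\big(\sin\vartheta\;e+\cos\vartheta\,\|e\|\,\omega\big),\qquad 0\le\vartheta\le\arcsin(\epsilon/C_0),$$

where $C_0=2\vee(R_0\sup\|\Gamma\|)$. Let $\mathcal C$ be its image under $\Gamma_0$.

Since $\|e(\vartheta)\|=\|e\|\sin\vartheta$, every $r\in\mathcal C$ has $\|r\|\le\epsilon t_0$. Also, $e(0)=0$ and $|w^Te(\vartheta)|\ge\|e\|\sin^2\vartheta$. So the first entry of $r^c$ varies over $\mathcal C$ by at least $\epsilon^2t_0/C$. This exceeds $\epsilon^3t_0$ for small $\epsilon$.

Let $r^\circ\in\mathcal C$ be given by Lemma 12. By Lemma 7(b), the next inner residual lies within $\epsilon^4t_0$ of $r^\circ$ with conditional probability at least $g_0(\epsilon^4/C)$. Its norm is then at most $2\epsilon t_0\le\kappa t_0$. By Lemma 5(a), it is the accepted residual $r_0$.

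*Later iterations.* Let $k\ge1$, and suppose the first $k$ iterations form an $\epsilon$-quiet damped run. Then $t_k\le Ct_0\Pi_k^2$ by Lemma 11(a). By Lemma 8(c), the bound on $r_k$ in (A.2) holds with conditional probability at least

$$g\big(\epsilon^4\Pi_k^{-1/2}/C\big)\ge g\big(\epsilon^4(1-\alpha_{\min})^{-k/2}/C\big)=:\theta_k.$$

Each $\theta_k$ is positive and $\sum_k(1-\theta_k)<\infty$. Therefore

$$p_0=\tfrac12\,g_0(\epsilon^4/C)\prod_{k\ge1}\theta_k>0.$$

With probability at least $p_0$, we have $\|r_0-r^\circ\|\le\epsilon^4t_0$, and (A.2) holds for as long as the iterations form a damped run. By the choice of $r^\circ$, this run cannot reach length $T_\epsilon(z_0)$. ∎

### B.11. Proof of Theorem 1

By Lemmas 6, 8 and 9, the iteration is almost surely well defined and $x_k\ne x^\star$ for all $k$. The iterates form a Markov chain in $U$ with $E_k\le C\varrho^kE_0$.

Let $\mathcal R_k$ be the event of Lemma 9 at iteration $k$. Then

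$$\sum_{i\ge k}\mathbb P(\mathcal R_i)\le CE_0^\gamma\varrho^{\gamma k}. \tag{B.12}$$

Call an index $k$ *free* if $x_k\notin\mathcal M$ or $\alpha_k=1$. Suppose $k$ is free and $\mathcal R_k$ does not occur. Then $\alpha_k=1$ by Lemma 6(b), and $x_{k+1}=x_k+d_k\notin\mathcal M$. So $k+1$ is free as well. By induction,

$$\text{if $k$ is free and no $\mathcal R_i$ with $i\ge k$ occurs, then }K\le k. \tag{B.13}$$

Taking $k=0$ in (B.12) and (B.13) proves (c).

By Lemma 13, from any state $z_k$, one of the indices $k,\dots,k+T_\epsilon(z_k)$ is free with conditional probability at least $p_0$. Applying the strong Markov property to successive blocks shows that infinitely many indices are free, almost surely. By (B.12) and the Borel–Cantelli lemma, only finitely many $\mathcal R_i$ occur. Thus (B.13) gives $K<\infty$. Inequality (3.1) is (B.3) with $\alpha=1$. Since $\|F\|$ is comparable to $E$, this proves (a).

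If $p\le2$, then $t\ge a^2$, so $T_\epsilon$ is the constant $T=\lceil1/\epsilon\rceil$. The probability that no index in $[k,2k]$ is free is at most $(1-p_0)^{\lfloor k/T\rfloor}$. Hence

$$\mathbb P(K>2k)\le(1-p_0)^{\lfloor k/T\rfloor}+C\varrho^{\gamma k},$$

which proves (b). ∎

### B.12. Proof of Theorem 2

(a) Here constants may depend on the compact set in Assumption 3. The matrices $B_k$ are bounded and uniformly positive definite on $\ker G(x_k)$. So (B.2) holds with $B_k$ in place of $H$, and $\Gamma_k^{-1}$ is bounded. In particular, all steps satisfying (2.5) are bounded.

*The inner loop terminates.* As in Lemma 8, the inner residual tends to zero almost surely. If $c\ne0$, then (2.5) and (2.8) eventually hold. If $c=0$ and $x$ is not stationary, the exact step has $-D=d^TBd>0$. It satisfies (2.6) strictly, and so do all nearby steps.

*The penalty parameter stabilizes.* Suppose a step satisfies (2.5) and (2.8). Then $\|r\|+\|Gd\|\le C\|c\|$, and the first block of (2.2) gives

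$$\nabla f^Td=-d^TBd-(\lambda+\tilde\Delta\lambda)^TGd+d^Tr^x\le-d^TBd+C\|c\|.$$

By (B.2), $-d^TBd\le C\|Gd\|^2\le C\|c\|$. Therefore

$$\nabla f^Td+\tfrac12(d^TBd\vee0)\le C\|c\|_1.$$

In view of (2.8), condition (2.6) holds once $\pi(1-\sigma)/2\ge C$. Since $\lambda_k$ is also bounded, $\pi$ is doubled only finitely often.

*The KKT residual vanishes.* Once $\pi$ is constant, the proofs of Lemmas 5(b) and 6 give $\|d_k\|^2\le-CD_k$ and $\alpha_k\ge\alpha_{\min}>0$. Since $\phi(x_k)$ is bounded below, summing (2.7) gives $d_k\to0$. By (2.2),

$$F(z_{k+1})=(1-\alpha_k)F(z_k)+\alpha_kr_k+O(\|d_k\|).$$

Thus $\|F(z_{k+1})\|\le(1-\alpha_{\min}(1-\delta))\|F(z_k)\|+o(1)$, and $F(z_k)\to0$.

(b) The points $z^\star$ described in the statement are isolated zeros of $F$, so there are countably many. The possible values of $\pi$ are also countable. For each pair $(z^\star,\pi)$ with $(1-\sigma)\pi>\|\lambda^\star\|_\infty$, take $U$ as in Theorem 1, small enough that $B=H$ on $U$.

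Whenever $z_k\in U$ and $x_k\ne x^\star$, consider the local iteration started at $z_k$, with parameter $\pi$ and the same subsequent sketches as Algorithm 1. Almost surely, Theorem 1(a) holds for all these countably many processes at once.

Now take a realization with limit point $z^\star$. Its final parameter satisfies $(1-\sigma)\pi\ge2\|\lambda^\star\|_\infty$ and $\pi>0$, so $(1-\sigma)\pi>\|\lambda^\star\|_\infty$. Choose an index $k$ after the last change of $\pi$ with $z_k\in U$.

From then on, every inner loop ends at a step satisfying (2.5) and (2.6), since otherwise $\pi$ would change. It therefore ends at the first acceptable step. So Algorithm 1 coincides with the local iteration started at $z_k$, and the claim follows. ∎

### B.13. Proof of Theorem 3

Exact steps are acceptable near $z^\star=0$ by Lemma 5(a). In both cases of the theorem, $\|r\|\le\|F\|^{51}$. Write the constraints of (4.1) as $c_1,c_2,c_3$ and their multipliers as $\mu_1,\mu_2,\mu_3$.

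Let $z^+=z+\tilde\Delta z$ be the full trial point. Lemma 4 gives $z^+=O(\|z\|^2)$. Up to errors $O(\|r\|)$, the Newton equations give

$$\begin{aligned}
\mu_1^+&=0,\\
w^+&=2yy^+-y^2,\\
y^+&=5w^4w^+-4w^5-\tfrac{40}9y^9y^++4y^{10},\\
u^+&=2ww^+-w^2+\tfrac43y^3y^+-y^4+2\mu_1(u^+-u).
\end{aligned} \tag{B.14}$$

Up to errors of the same order,

$$\begin{aligned}
c_1(x+\alpha d)&=(1-\alpha)c_1(x)-\alpha^2(u^+-u)^2,\\
c_2(x+\alpha d)&=(1-\alpha)c_2(x)-\alpha^2(y^+-y)^2.
\end{aligned} \tag{B.15}$$

For small $\epsilon>0$, let $\Omega$ be the set of points satisfying

$$|u|^{5/2}<|y|<\epsilon u^2,\qquad |c_1|<\epsilon u^2,\qquad |c_2|<\epsilon y^2,\qquad |\mu_1|<y^4,\qquad |\mu_2|\vee|\mu_3|<|u|.$$

This set is open and has the origin in its closure. On it, $0<|u|<\epsilon^2$ and $\|z\|=O(|u|)$.

Let $z_0\in\Omega$ and $Y=y_0/2$. We write $X\simeq X'$ for $X=X'(1+O(\epsilon))$. In the three iterations below, the coordinates $y$ and $w$ remain $O(|Y|)=O(\epsilon u_0^2)$. Hence

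$$\phi=\tfrac12u^2+|c_1|+O(\epsilon u_0^2),\qquad D=u(u^+-u)-|c_1|+O(\epsilon u_0^2). \tag{B.16}$$

*First iteration.* Here $\|r\|=O(|u_0|^{51})=O(\epsilon^2Y^{20})$ and $w_0=O(Y^2)$. Equations (B.14) give

$$y^+=O(Y^{10}),\qquad w^+=-y_0^2+O(Y^{10}),\qquad u^+=O(Y^4).$$

By (B.15) and (B.16),

$$\phi(x_0+\alpha d)=u_0^2\big(\tfrac12(1-\alpha)^2+\alpha^2+O(\epsilon)\big),\qquad D\simeq-u_0^2.$$

The unit step multiplies $\phi$ by $2+O(\epsilon)$ and is rejected. The stepsize $1/2$ is accepted for small $\epsilon$, because $3/8<1/2-\beta/2$. At $z_1$ we have

$$u_1\simeq u_0/2,\qquad y_1\simeq Y,\qquad w_1=O(\epsilon Y^2),\qquad c_1\simeq-u_1^2,\qquad \mu_1=O(Y^4).$$

*Second iteration.* Again $\|r\|=O(\epsilon^2Y^{20})$. Equations (B.14) give

$$y^+\simeq4Y^{10},\qquad w^+\simeq-Y^2,\qquad u^+\simeq-Y^4,\qquad \mu_1^+=O(Y^{20}).$$

Now $\phi(x_1)\simeq\frac32u_1^2$, $D\simeq-2u_1^2$ and $\phi(x^+)\simeq u_1^2$. The unit step is accepted, because $1<3/2-2\beta$. Thus $z_2=z^+=O(u_0^2)$.

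*Third iteration.* Here $\|r\|=O(|u_0|^{102})=O(\epsilon^4Y^{40})$. Equations (B.14) give

$$y^+\simeq-4w_2^5\simeq4Y^{10},\qquad w^+=O(Y^{20}),\qquad u^+\simeq-w_2^2\simeq-Y^4.$$

So $u^+\simeq u_2$ and $y^+\simeq y_2$. By (B.15),

$$c_1(x^+)=O(\epsilon^2Y^8),\qquad c_2(x^+)=O(\epsilon^2Y^{20}).$$

We have $\phi(x_2)\simeq-D\simeq u_1^2$ and $\phi(x^+)=O(\epsilon u_0^2)$. The unit step is accepted, and $z_3=z^+$.

*Return to $\Omega$.* We have $\mu_1^+=O(\epsilon^4Y^{40})$. The other two multipliers are determined by linearizing

$$\partial_w\mathcal L=\mu_2-2uw-5\mu_3w^4,\qquad \partial_y\mathcal L=\mu_3-\tfrac43uy^3-2\mu_2y+\tfrac{40}9\mu_3y^9.$$

At both $z_2$ and $z_3$, the multipliers are bounded, $u=O(Y^4)$, $w=O(Y^2)$ and $y=O(Y^{10})$. Hence $\mu_2^+$ and $\mu_3^+$ are $O(Y^6)$.

Since $|u_3|\simeq Y^4$ and $y_3\simeq4Y^{10}$, every inequality defining $\Omega$ holds at $z_3$ when $\epsilon$ is small. The pattern $(1/2,1,1)$ therefore repeats forever. Also $|u_3|\le u_0^2$, so $z_k\to0$. Finally,

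$$z_{3k+1}=\tfrac12z_{3k}+O(\|z_{3k}\|^2),$$

which gives the stated limit. ∎

## Appendix C. Algorithm

**Algorithm 1: Sketched SQP with a monotone $\ell_1$ line search**

**Input:** initial iterate $z_0$; scalars $\pi,\xi_B>0$; $\delta,\sigma,\rho\in(0,1)$; $\beta\in(0,1/2)$; $p\in[1,4)$; sketch width $\ell<N$.

**for** $k=0,1,2,\dots$ **do**

1. Evaluate $f,\nabla f,c,G,H$ at $z_k$. Stop if $x_k$ is stationary, that is, if $c=0$ and $\nabla f$ lies in the range of $G^T$.
2. Set $B=H$ if $v^THv\ge\xi_B\|v\|^2$ for all $v\in\ker G$. Otherwise set $B=H+(\xi_B+\|H\|)I$.
3. Double $\pi$ while $(1-\sigma)\pi<2\|\lambda_k\|_\infty$.
4. Set $\tilde\Delta z=0$. Repeat (2.3) with fresh Gaussian sketches until (2.5) holds together with (2.6) or (2.8).
5. Double $\pi$ while (2.6) fails.
6. Let $\alpha_k$ be the largest element of $\{1,\rho,\rho^2,\dots\}$ satisfying (2.7), and set $z_{k+1}=z_k+\alpha_k\tilde\Delta z$.

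**end**
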